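# A Computational Dichotomy between the Probit and Other Symmetric Links for Joint Selection in Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized quasi-likelihood gives a fast way to select fixed and random effects jointly, but its guarantees require growing clusters and a fixed number of candidates. We ask whether any method can be both fast and consistent for binary responses when clusters merely have more observations than random effects, in the sense that every within-cluster leverage is below one. We assume normal random effects and linear predictors with bounded means and variances. Among smooth, symmetric, unimodal links, the answer depends on whether the link is the probit. The probit model is globally identified whenever the design determines the parameters linearly, and a polynomial-time method based on convex matrix scaling selects both sets of effects. The number of clusters it needs is polynomial if there are polynomially many distinct covariate values, or if cluster sizes are bounded and leverages are bounded away from one. It is quasi-polynomial in general. For every other link in the class, including the logit, identification can fail under the same conditions. Moreover, there are correctly specified models for which logarithmically many clusters determine the true effects, yet no polynomial-time method finds them from polynomially many clusters unless NP = RP. The probit model becomes equally hard when the cluster size equals the number of random effects.

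**Keywords:** computational complexity, generalized linear mixed models, identifiability, logit, matrix scaling, probit, variable selection

# 1 Introduction

Generalized linear mixed models (GLMMs) are a standard tool for clustered binary data, and an analysis usually has to decide which fixed and random effects to keep. Two obstacles are commonly blamed for the cost of this decision: 1) the marginal likelihood is an integral, and 2) there are exponentially many submodels. Hui et al. (2017) addressed both by adding adaptive lasso and group lasso penalties to the penalized quasi-likelihood (PQL, Breslow and Clayton, 1993). They assume that each cluster has more observations than there are candidate random effects, and their theory keeps the number of candidates fixed while the cluster sizes diverge. Their simulations, however, concern small clusters, and their discussion raises the case where the number of random effects also grows. This leaves a basic question. If clusters simply have more observations than random effects, can joint selection be both consistent and fast, by any method?

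For linear mixed models, moment equations are linear in the covariance matrix and lead to convex procedures (Chen et al., 2026). Binary responses are less well understood. PQL is biased at a fixed cluster size (Lin and Breslow, 1996), and its large sample theory requires growing clusters (Vonesh et al., 2002; Ning et al., 2024). The scalable subset selection method of Thompson et al. (2025) also treats GLMMs through PQL. Penalized marginal likelihood (Ibrahim et al., 2011) and simulated moments (Jiang, 1998) avoid the bias, but require the solution of nonconvex problems or nonlinear equations. On identifiability, Labouriau (2014) considered a single random component. We are not aware of a published account of when consistent selection is computationally possible as the number of random effects grows.

In this article, we show that the answer turns on the link function. This is unexpected, because the logit and probit links are famously difficult to tell apart (Chambers and Cox, 1967). We express "more observations than random effects" by requiring every leverage of each random effect design matrix to be below one. For the probit link, this condition turns the recovery of the latent variances into a strictly convex problem. For any other symmetric link, we construct a cluster of three observations and two random effects that satisfies the condition, yet whose distribution arises from two different parameter values. Copies of this cluster can then encode a Boolean circuit. The ordering of the links is the reverse of that found by Chamberlain (2010) for panels with unrestricted intercepts, where the logit is the favorable exception.

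We assume normal random effects and a smooth, symmetric, unimodal link throughout, and the computational results assume bounded means and variances for the linear predictors. We obtain four results.

1. The probit is the only such link for which full rank designs with leverages below one are always identified.
2. For the probit link and leverages below one, a polynomial-time estimator is $n^{1/2}$-consistent and selection consistent at any fixed cluster size. Its sample size requirement is polynomial in the dimensions, the condition numbers, the inverse signal strength and the number of distinct covariate values. It is quasi-polynomial for arbitrary covariates.
3. For every other such link, no polynomial-time method has this guarantee unless NP = RP. This remains so with a balanced design, arbitrarily small variances, and a likelihood made of two-dimensional integrals.
4. The leverage condition cannot be dropped. There is a family of probit models that is hard unless NP = RP, and becomes easy when one observation is added to each cluster.

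# 2 Binary Mixed Models

Consider independent clusters $i=1,\ldots,n$ of sizes $2\le m_i\le m$. Given $\boldsymbol b_i\sim\mathcal N_{p_r}(\boldsymbol 0,\boldsymbol D)$, the responses $y_{ij}\in\{0,1\}$ are independent, with
$$P(y_{ij}=1\mid \boldsymbol b_i)=\mu(\boldsymbol x_{ij}^T\boldsymbol\beta+\boldsymbol z_{ij}^T\boldsymbol b_i).$$
The covariates are nonrandom, of dimensions $p_f$ and $p_r$, and form the rows of $\boldsymbol X_i$ and $\boldsymbol Z_i$. The matrix $\boldsymbol D\succeq0$ is unstructured and may be singular. Put $p=p_f+p_r$, $\boldsymbol\psi=(\boldsymbol\beta,\boldsymbol D)$, and
$$\boldsymbol\eta_i=\boldsymbol X_i\boldsymbol\beta,\qquad \boldsymbol\Sigma_i=\boldsymbol Z_i\boldsymbol D\boldsymbol Z_i^T .$$
Joint selection means recovering $\{k:\beta_{0k}\ne0\}$ and $\{l:D_{0,ll}\neq0\}$, where $\boldsymbol\psi_0$ is the true parameter. We write $\|\cdot\|$ for the Euclidean norm of all entries of a vector, matrix or array.

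We call the link *symmetric* if $\mu$ is a distribution function whose density is even, is strictly decreasing on $[0,\infty)$, and has a bounded continuous derivative. Examples are the logit, probit, Cauchy and Student $t$ links. The link is *probit* if $\mu(t)=\Phi(ct)$ for some $c>0$. Rescaling the parameters allows us to take $c=1$.

Let $\boldsymbol P_i$ be the orthogonal projection onto the null space of $\boldsymbol Z_i^T$. The leverage of observation $j$ is $h_{ij}=1-P_{i,jj}$. It is below one exactly when deleting row $j$ leaves the rank of $\boldsymbol Z_i$ unchanged, a property reminiscent of the row deletion condition of Anderson and Rubin (1956). For rows in general position, all leverages are below one if and only if $m_i>p_r$. For example, a random polynomial growth curve of degree $d$ needs $d+2$ distinct times.

In computational statements, covariates are rational and running time is measured against the binary length of the input. The conjecture NP $\ne$ RP says that Boolean satisfiability has no randomized polynomial-time algorithm.

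# 3 Selection by Convex Rescaling

This section concerns the probit link. Here $y_{ij}$ records whether the $j$th coordinate of a $\mathcal N(\boldsymbol\eta_i,\boldsymbol I+\boldsymbol\Sigma_i)$ vector is positive. Dropping the index $i$, define
$$s_j=(1+\Sigma_{jj})^{1/2},\quad \boldsymbol S=\operatorname{diag}(\boldsymbol s),\quad \boldsymbol t=\boldsymbol S^{-1}\boldsymbol\eta,\quad \boldsymbol R=\boldsymbol S^{-1}(\boldsymbol I+\boldsymbol\Sigma)\boldsymbol S^{-1}.$$
For $j<k$, let $\boldsymbol T_{jk}=(y_j,y_k,y_jy_k)$ and $\boldsymbol\theta_{jk}=(\eta_j,\eta_k,\Sigma_{jj},\Sigma_{kk},\Sigma_{jk})$. Then
$$E(\boldsymbol T_{jk})=F(\boldsymbol\theta_{jk}):=\{\Phi(t_j),\ \Phi(t_k),\ \Phi_2(t_j,t_k;R_{jk})\},\tag{1}$$
where $\Phi_2$ is the standard bivariate normal distribution function. Recovering $\boldsymbol t$ and the tetrachoric correlations $\boldsymbol R$ from (1) is classical (Muthén, 1978). The difficulty lies in the scales $\boldsymbol s$, since the law of the cluster depends on the parameters only through $(\boldsymbol t,\boldsymbol R)$.

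## 3.1 Estimation of the Latent Scales

Let $\circ$ denote the entrywise product.

**Lemma 1.** *Let $\boldsymbol P$ be an orthogonal projection with all $P_{jj}\ge\gamma>0$. Suppose that $\boldsymbol\Sigma\succeq0$, $\boldsymbol P\boldsymbol\Sigma=\boldsymbol 0$ and all $\Sigma_{jj}\le B$. For any $\tilde{\boldsymbol R}\succeq0$, the function*
$$f(\boldsymbol a)=\boldsymbol a^T(\boldsymbol P\circ\tilde{\boldsymbol R})\boldsymbol a-2\sum_jP_{jj}\log a_j,\qquad 1\le a_j\le(1+B)^{1/2},\tag{2}$$
*is strongly convex, and its minimizer satisfies*
$$\|\tilde{\boldsymbol s}-\boldsymbol s\|\le(1+B)^{3/2}\gamma^{-1}\|\tilde{\boldsymbol R}-\boldsymbol R\|.$$

Thus the true correlations return the true scales exactly. A quadratic form with a logarithmic barrier is the familiar objective for scaling a matrix to given row sums (Marshall and Olkin, 1968; Khachiyan and Kalantari, 1992). The observation here is that the latent scales solve that problem for $\boldsymbol P\circ\boldsymbol R$; see Appendix A.

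Given approximations $\boldsymbol u_{jk}$ to the moments (1) of one cluster, we *invert* them as follows.

1. For each pair, match the three coordinates of (1) in turn, as closely as possible subject to $|t_j|,|t_k|\le B$ and $|R_{jk}|\le B/(1+B)$. Take $\tilde t_j$ from the first pair containing $j$.
2. Form the matrix of fitted correlations with unit diagonal. Let $\tilde{\boldsymbol R}$ be the nearest positive semidefinite matrix.
3. Minimize (2), and set $\tilde{\boldsymbol\eta}=\tilde{\boldsymbol S}\tilde{\boldsymbol t}$ and $\tilde{\boldsymbol\Sigma}=\tilde{\boldsymbol S}\tilde{\boldsymbol R}\tilde{\boldsymbol S}-\boldsymbol I$. Return the corresponding $\tilde{\boldsymbol\theta}_{jk}$.

## 3.2 Smoothing across Clusters

In a balanced design, the moments can be estimated by sample means. To cover designs without replication we use polynomial regression, a device familiar from learning theory (Shalev-Shwartz et al., 2011; Goel and Klivans, 2019). We apply it repeatedly to residuals, so that its approximation error disappears even though the degree stays fixed.

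Index arrays by the triples $(i,j,k)$ with $j<k$, and put $\boldsymbol w_{ijk}=(\boldsymbol x_{ij},\boldsymbol z_{ij},\boldsymbol x_{ik},\boldsymbol z_{ik})$. Let $\boldsymbol H$ be the hat matrix for least squares regression on all polynomials of degree at most $2K$ in $\boldsymbol w_{ijk}$. It acts on each coordinate of an array separately. If $G$ is the number of distinct values of $(\boldsymbol x_{ij},\boldsymbol z_{ij})$, then
$$J:=\operatorname{rank}(\boldsymbol H)\le\min\{G^2,(2p+1)^{2K}\}.\tag{3}$$
Write $\boldsymbol\theta(\boldsymbol\psi)$ for the array of all $\boldsymbol\theta_{ijk}$, which is linear in $\boldsymbol\psi$, and define the convex set
$$\Omega=\{\boldsymbol\psi:\boldsymbol D\succeq0,\ |\eta_{ij}|\le B,\ \Sigma_{i,jj}\le B\text{ for all }i,j\}.$$

**Definition.** *Start from $\boldsymbol\psi=\boldsymbol 0$ and repeat the following update $\lceil\log_2n\rceil$ times. Compute*
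$$\boldsymbol u=F\{\boldsymbol\theta(\boldsymbol\psi)\}+\boldsymbol H[\boldsymbol T-F\{\boldsymbol\theta(\boldsymbol\psi)\}],$$
*invert $\boldsymbol u$ cluster by cluster to obtain $\tilde{\boldsymbol\theta}$, and replace $\boldsymbol\psi$ by the minimizer of $\|\boldsymbol\theta(\cdot)-\tilde{\boldsymbol\theta}\|^2$ over $\Omega$. The final value $(\hat{\boldsymbol\beta},\hat{\boldsymbol D})$ is the convex rescaling estimator. Given $\delta>0$, it selects the effects with $|\hat\beta_k|>\delta/2$ and those with $\hat D_{ll}>\delta/2$.*

Every step is a regression, a monotone equation in one unknown, or a convex program. No integral has dimension above two.

# 4 Theoretical Properties

We use the following conditions, in which $B,\kappa,\gamma,\delta$ are positive.

(C1) The true parameter lies in $\Omega$.

(C2) For every vector $\boldsymbol a$ and symmetric matrix $\boldsymbol\Delta$,
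$$n^{-1}\sum_i\left(\|\boldsymbol X_i\boldsymbol a\|^2+\|\boldsymbol Z_i\boldsymbol\Delta\boldsymbol Z_i^T\|^2\right)\ge\kappa^2(\|\boldsymbol a\|^2+\|\boldsymbol\Delta\|^2).$$

(C3) $h_{ij}\le1-\gamma$ for all $i$ and $j$.

(C4) Every nonzero $|\beta_{0k}|$ and $D_{0,ll}$ is at least $\delta$.

Condition (C1) bounds the mean and variance of each linear predictor, and imposes no sparsity. Condition (C2) quantifies the requirement that the $\boldsymbol\eta_i$ and $\boldsymbol\Sigma_i$ determine $\boldsymbol\psi$, which is needed under any link. Condition (C3) quantifies the requirement $m_i>p_r$, and (C4) is the usual minimum signal condition. Only $B$ is treated as a constant. The other quantities may vary with the dimensions.

Our first result does not involve computation.

**Theorem 1.** *(a) Under the probit link and (C2)–(C3), distinct values of $(\boldsymbol\beta,\boldsymbol D)$ give distinct distributions of the data. If all clusters share matrices $\boldsymbol X$ and $\boldsymbol Z$ of full column rank, the probit model is identified if and only if every leverage is below one.*

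*(b) For every other symmetric link and every $B>0$, there is a balanced design with $m=3$, $p_r=2$ and $\boldsymbol X=\boldsymbol I_3$ that satisfies (C2)–(C3), and on which two points of $\Omega$ with different fixed effects give the same distribution.*

**Theorem 2.** *Assume the probit link and (C1)–(C3). There are constants $C_0,C$, depending only on $B$, such that with $K=\lceil C_0\log(2m/\gamma)\rceil$ the convex rescaling estimator satisfies*
$$E\left(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2+\|\hat{\boldsymbol D}-\boldsymbol D_0\|^2\right)\le\frac{Cm^3J}{n\gamma^2\kappa^2}.\tag{4}$$
*If (C4) also holds, the probability of any error in the selected fixed or random effects is at most $4Cm^3J/(n\gamma^2\kappa^2\delta^2)$. The estimator can be computed, to an accuracy that preserves these bounds, in time polynomial in the input length, $1/\gamma$ and $1/\kappa$.*

With fixed dimensions and constants, (4) gives $n^{1/2}$-consistency without growth in the cluster sizes. With growing dimensions, (3) shows that $J$ is polynomial if $G$ is polynomial or if $m/\gamma$ is bounded. In all cases $J\le(2p+1)^{O\{\log(2m/\gamma)\}}$.

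## 4.1 Hardness of Joint Selection

Failure of identification is not in itself a computational obstacle. To obtain one, we need the ambiguity in Theorem 1(b) to be discrete and visible in the fixed effects.

**Lemma 2.** *Let the link be symmetric and not probit, and let $B>0$. There are a rational $3\times2$ matrix $\boldsymbol Z_*$, any two of whose rows are linearly independent, and a distribution $Q$ on $\{0,1\}^3$ with the following property. Let*
$$\mathcal D=\{\boldsymbol D\succeq0:(\boldsymbol Z_*\boldsymbol D\boldsymbol Z_*^T)_{jj}\le B,\ j=1,2,3\},$$
*and let $\mathcal F$ be the set of $(\boldsymbol\eta,\boldsymbol D)\in\mathbb R^3\times\mathcal D$ for which a cluster with linear predictor $\boldsymbol\eta+\boldsymbol Z_*\boldsymbol b$ has distribution $Q$. Then $\mathcal F$ is finite and has at least two elements. These have pairwise distinct $\boldsymbol\eta$, each with $\|\boldsymbol\eta\|_\infty\le B$.*

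Each copy of this cluster stores one bit without revealing it. Further observations impose equations on the bits, and we arrange for these to have exactly one solution.

**Theorem 3.** *Consider either of the following settings.*

*(a) The link is symmetric and not probit, and $B>0$ is arbitrary. All clusters share matrices $\boldsymbol X$ and $\boldsymbol Z$ of full column rank, $m>2p_r$, and (C3) holds with a constant $\gamma$.*

*(b) The link is probit, $B=4$, $m=p_r$, and each $\boldsymbol Z_i$ is $\boldsymbol I$ or $2\boldsymbol I$.*

*In each setting there is a family of correctly specified models, with bounded covariates and satisfying (C1), (C2) and (C4), such that:*

*(i) an exhaustive search selects both sets of effects correctly with probability at least $2/3$ from $O(\log m)$ clusters;*

*(ii) unless NP = RP, no randomized polynomial-time algorithm selects the fixed effects correctly with probability at least $2/3$ throughout the family from a number of clusters polynomial in $m$.*

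*All constants depend only on the link and $B$. In setting (b), statement (ii) also holds for the random effects.*

Part (a) remains true if the analyst is told that $\boldsymbol D$ is block diagonal with $2\times2$ blocks. The likelihood is then a product of integrals of dimension at most two, so high-dimensional integration is not the source of the difficulty. By thresholding, (ii) also rules out estimating every fixed effect with error below $\delta/2$.

Call a link *tractable* if, for each $B$, there are a randomized algorithm and a polynomial $N$ with the following property. Given the data and $(\kappa,\gamma,\delta)$, the algorithm runs in time polynomial in the input length, $1/\kappa$, $1/\gamma$ and $1/\delta$. Under (C1)–(C4), it selects both sets correctly with probability at least $2/3$ whenever $n\ge N(m,p,G,1/\kappa,1/\gamma,1/\delta)$. Theorems 2 and 3(a) give the following.

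**Corollary 1.** *If NP $\ne$ RP, a symmetric link is tractable if and only if it is probit.*

# 5 Illustration: One More Observation

We now describe the family in Theorem 3(b). Take a system of equations
$$\sum_{l\in A}\chi_l=1\quad(A\in\mathcal A),\qquad\chi_1,\ldots,\chi_k\in\{0,1\},\qquad |A|\le4,\tag{5}$$
that has exactly one solution $\boldsymbol\chi$. The fixed effects are $\alpha,\beta_1,\ldots,\beta_k$. Half of the clusters have $\boldsymbol Z=\boldsymbol I$ and half have $\boldsymbol Z=2\boldsymbol I$, so every row has its own random effect. Table 1 lists the rows.

Table 1: A probit design with $m=p_r=1+k+|\mathcal A|$. The true fixed effects are $\alpha=1$ and $\beta_l=2\chi_l/5$.

| Row | $\eta$ when $\boldsymbol Z=\boldsymbol I$ | $\eta$ when $\boldsymbol Z=2\boldsymbol I$ | True entry of the diagonal matrix $\boldsymbol D_0$ | $P(y=1)$ |
|---|---|---|---|---|
| Baseline | $\alpha$ | $\alpha$ | $0$ | $\Phi(1)$ |
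| Variable $l$ | $\alpha+\beta_l$ | $\alpha+3\beta_l$ | $24\chi_l/25$ | $\Phi(1)$ |
| Equation $A$ | $\sum_{l\in A}\beta_l$ | $\sum_{l\in A}\beta_l$ | $0$ | $\Phi(2/5)$ |

The responses are independent, and their probabilities do not involve $\boldsymbol\chi$. Nevertheless they determine it. Write $d$ for the diagonal entry of $\boldsymbol D$ belonging to a row. In the baseline row,
$$\alpha(1+d)^{-1/2}=\alpha(1+4d)^{-1/2}=1$$
forces $d=0$ and $\alpha=1$. Each equation row likewise forces $d=0$ and $\sum_{l\in A}\beta_l=2/5$. In a variable row, $(1+\beta_l)^2=1+d$ and $(1+3\beta_l)^2=1+4d$ force $(\beta_l,d)$ to be $(0,0)$ or $(2/5,24/25)$. Selecting either set of effects therefore amounts to solving (5).

Now add to every cluster one observation with $\boldsymbol x=\boldsymbol 0$ and $\boldsymbol z=(1,\ldots,1)^T/p_r$. Condition (C3) then holds with $\gamma=1/(8p_r^2)$, and $G\le2p_r+1$. By Theorem 2, joint selection takes polynomial time and polynomially many clusters.

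# 6 Discussion

Having more observations than random effects in each cluster, in the sense of (C3), is enough for fast and consistent selection under the probit link. Unless NP = RP, it is not enough under any other symmetric link. In particular, no polynomial-time bias correction of PQL, or choice of its penalties, can give logistic mixed models the guarantee in Theorem 2. This does not conflict with Hui et al. (2017), whose dimensions are fixed and whose leverages tend to zero. It shows that an extension of their theory to many random effects needs assumptions beyond (C1)–(C4).

The results have several limits. The hardness is a worst-case statement, and does not say that typical logistic designs are difficult. The constants in Theorem 3(a) come from a perturbation argument and may be very small. The powers in (4) are not optimized, and we have not studied the estimator numerically. Asymmetric links, such as the complementary log-log, are not covered.

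Finally, for unreplicated covariates with $m/\gamma$ unbounded, our probit sample size is quasi-polynomial, and we do not know whether it can be made polynomial. The links remain separated at that scale under a stronger conjecture. By the proof of Theorem 3, a quasi-polynomial guarantee for another symmetric link would give a randomized quasi-polynomial algorithm for satisfiability.

# A Derivation of the Scaling Step

**Proof of Lemma 1.** Since $\boldsymbol P\boldsymbol\Sigma=\boldsymbol 0$, we have $\boldsymbol P\boldsymbol S\boldsymbol R\boldsymbol S=\boldsymbol P(\boldsymbol I+\boldsymbol\Sigma)=\boldsymbol P$. The diagonal of this identity reads
$$s_j\{(\boldsymbol P\circ\boldsymbol R)\boldsymbol s\}_j=P_{jj}.$$
Hence $\nabla f(\boldsymbol s)=2\{\boldsymbol P\circ(\tilde{\boldsymbol R}-\boldsymbol R)\}\boldsymbol s$. The rows of $\boldsymbol P$ have norm at most one, so the Cauchy–Schwarz inequality applied to each row gives
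$$\|\nabla f(\boldsymbol s)\|\le2(1+B)^{1/2}\|\tilde{\boldsymbol R}-\boldsymbol R\|.$$

By the Schur product theorem, $\boldsymbol P\circ\tilde{\boldsymbol R}\succeq0$. The Hessian of $f$ is therefore at least $2\gamma(1+B)^{-1}\boldsymbol I$ on the box in (2). This box contains $\boldsymbol s$, so optimality gives $\nabla f(\tilde{\boldsymbol s})^T(\boldsymbol s-\tilde{\boldsymbol s})\ge0$. Thus
$$\frac{2\gamma}{1+B}\|\boldsymbol s-\tilde{\boldsymbol s}\|^2\le\{\nabla f(\boldsymbol s)-\nabla f(\tilde{\boldsymbol s})\}^T(\boldsymbol s-\tilde{\boldsymbol s})\le\|\nabla f(\boldsymbol s)\|\,\|\boldsymbol s-\tilde{\boldsymbol s}\|,$$
which proves the bound. □

# B Proofs

## B.1 Proof of Theorem 1

Suppose two probit parameters give the same distribution, and take $B$ large enough for both. By (1) they have the same $\boldsymbol t$ and $\boldsymbol R$ in each cluster. Lemma 1 with $\tilde{\boldsymbol R}=\boldsymbol R$ shows that they have the same $\boldsymbol s$, and hence the same $\boldsymbol\eta_i$ and $\boldsymbol\Sigma_i$. By (C2) they are equal. A common design of full column rank satisfies (C2).

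Conversely, suppose row $j$ of a common $\boldsymbol Z$ has leverage one. Then the unit vector $\boldsymbol e_j$ lies in the column space of $\boldsymbol Z$. Take $\boldsymbol\beta=\boldsymbol 0$ and any $\boldsymbol D$, and let $\boldsymbol M=\boldsymbol I+\boldsymbol e_j\boldsymbol e_j^T$. The matrix
$$\boldsymbol M(\boldsymbol I+\boldsymbol\Sigma)\boldsymbol M-\boldsymbol I=\boldsymbol M\boldsymbol\Sigma\boldsymbol M+3\boldsymbol e_j\boldsymbol e_j^T$$
is positive semidefinite with range in that column space. It therefore equals $\boldsymbol Z\boldsymbol D'\boldsymbol Z^T$ for some $\boldsymbol D'\succeq0$ with $\boldsymbol D'\ne\boldsymbol D$. Doubling one latent coordinate changes no signs, so the two distributions agree.

Part (b) follows from Lemma 2. The null space of $\boldsymbol Z_*^T$ is spanned by a vector with no zero entry, because any two rows are independent. So (C3) holds. □

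## B.2 Proof of Theorem 2

Constants in this proof depend only on $B$. Write $\boldsymbol\theta_0=\boldsymbol\theta(\boldsymbol\psi_0)$.

*Step 1: stability of inversion.* On the ranges used in Section 3.1, both $\Phi'$ and the derivative of $\Phi_2$ in its correlation are bounded away from zero. The latter is the bivariate normal density. Also, $\Phi_2$ is Lipschitz in its first two arguments, and projection onto the positive semidefinite cone does not increase the distance to $\boldsymbol R$.

If $e$ is the norm of $\boldsymbol u-F(\boldsymbol\theta_0)$ within one cluster, it follows that
$$\|\tilde{\boldsymbol t}-\boldsymbol t\|+\|\tilde{\boldsymbol R}-\boldsymbol R\|\le Ce,$$
and Lemma 1 gives $\|\tilde{\boldsymbol s}-\boldsymbol s\|\le Ce/\gamma$. Next,
$$\tilde\eta_j-\eta_j=\tilde s_j(\tilde t_j-t_j)+t_j(\tilde s_j-s_j),$$
$$\tilde\Sigma_{jk}-\Sigma_{jk}=\tilde s_j\tilde s_k(\tilde R_{jk}-R_{jk})+R_{jk}(\tilde s_j\tilde s_k-s_js_k).$$
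Each index occurs in fewer than $m$ pairs. Summing squares over pairs and clusters gives, for every array $\boldsymbol u$,
$$\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_0\|\le\Lambda\|\boldsymbol u-F(\boldsymbol\theta_0)\|,\qquad\Lambda=Cm^{1/2}/\gamma.\tag{6}$$

*Step 2: polynomial approximation.* For $\boldsymbol\psi\in\Omega$, every $\boldsymbol\theta_{ijk}$ lies in the convex body
$$\mathcal K=\{(\eta,\eta',v,v',c):|\eta|,|\eta'|\le B,\ 0\le v,v'\le B,\ c^2\le vv'\}.$$
The map $F$ is real analytic on a neighborhood of $\mathcal K$. We use two classical facts about a convex body.

- A function analytic on a neighborhood of the body has polynomial approximations $F_K$ of degree at most $K$ whose uniform error decreases geometrically in $K$ (Baouendi and Goulaouic, 1974).
- The gradient of a polynomial of degree $K$ is bounded on the body by a constant times $K^2$ times its supremum there (Wilhelmsen, 1974).

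Apply the second fact to each term of $F-F_K=\sum_{r\ge K}(F_{r+1}-F_r)$. This shows that the Lipschitz constant of $F-F_K$ on $\mathcal K$ also decreases geometrically. We choose $C_0$ so that it is at most $1/(2\Lambda)$.

*Step 3: contraction.* Let $\boldsymbol\theta=\boldsymbol\theta(\boldsymbol\psi)$ be the current array. By construction,
$$\boldsymbol u-F(\boldsymbol\theta_0)=\boldsymbol H\{\boldsymbol T-F(\boldsymbol\theta_0)\}-(\boldsymbol I-\boldsymbol H)\{F(\boldsymbol\theta_0)-F(\boldsymbol\theta)\}.$$
For every $\boldsymbol\psi$, the array $F_K\{\boldsymbol\theta(\boldsymbol\psi)\}$ is a polynomial of degree at most $2K$ in $\boldsymbol w_{ijk}$, so $\boldsymbol I-\boldsymbol H$ annihilates it. We may therefore replace $F$ by $F-F_K$ in the last term. That term then has norm at most $\|\boldsymbol\theta-\boldsymbol\theta_0\|/(2\Lambda)$.

The update projects $\tilde{\boldsymbol\theta}$ onto the compact convex set $\boldsymbol\theta(\Omega)$, which contains $\boldsymbol\theta_0$. Let $e_r$ be the distance to $\boldsymbol\theta_0$ after $r$ updates, and let $W=\|\boldsymbol H\{\boldsymbol T-F(\boldsymbol\theta_0)\}\|$. By (6),
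$$e_{r+1}\le e_r/2+\Lambda W.\tag{7}$$
Since $e_0^2\le Cnm^2$, the final distance is at most $Cmn^{-1/2}+2\Lambda W$.

Each of the three coordinates of $\boldsymbol T$ has a block diagonal covariance matrix. Each block has trace, and hence operator norm, at most $m^2/8$. Thus $E(W^2)\le m^2J$. By (C2),
$$n\kappa^2\left(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2+\|\hat{\boldsymbol D}-\boldsymbol D_0\|^2\right)\le2\|\boldsymbol\theta(\hat{\boldsymbol\psi})-\boldsymbol\theta_0\|^2,$$
and (4) follows. Under (C4), a selection error requires an estimation error of at least $\delta/2$. Markov's inequality gives the stated probability.

*Step 4: running time.* The range of $\boldsymbol H$ is the column space of the Gram matrix with entries $(1+\boldsymbol w^T\boldsymbol w')^{2K}$. This matrix has order at most $nm^2$, so $\boldsymbol H$ can be computed exactly in polynomial time.

An additional error of at most one in (7) changes only the constant in (4). The remaining operations therefore need only inverse polynomial accuracy. They are evaluation of $\Phi$ and $\Phi_2$, bisection, eigendecomposition, and convex minimization over a box or over $\Omega$. By (C2), $\Omega$ lies in a ball of radius $Cm/\kappa$. It contains a ball centered at $(\boldsymbol 0,c\boldsymbol I)$, for a small $c>0$, whose center and radius have polynomial binary length. The ellipsoid method therefore applies (Grötschel et al., 1988). Strong convexity, in $\boldsymbol a$ and in $\boldsymbol\theta$ respectively, converts accuracy in the objectives into accuracy in their minimizers. □

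## B.3 Proof of Lemma 2

Let $\bar\mu=\mu-1/2$, which is odd, and let $\phi$ be the standard normal density. Let $\omega,\zeta,L$ be independent, with $\omega,\zeta$ standard normal and $L$ having distribution function $\mu$.

*Step 1: a characterization of the probit.* For $s>0$, put $g_j(s)=E\{\mathrm{He}_j(\omega)\bar\mu(s\omega)\}$, where $\mathrm{He}_j$ is the $j$th monic Hermite polynomial for $\phi$. Using $\mu(s\omega)=P(L\le s\omega\mid\omega)$ and $\int_x^\infty\mathrm{He}_j\phi=\mathrm{He}_{j-1}(x)\phi(x)$, we obtain
$$g_1(s)=E\phi(L/s),\qquad g_3(s)=E\{(L^2/s^2-1)\phi(L/s)\}=sg_1'(s)-g_1(s).$$
The function $g_1$ is positive and analytic on $(0,\infty)$, with $g_1'>0$. By dominated convergence, $g_1(s)\to\phi(0)$ and $sg_1'(s)\to0$ as $s\to\infty$. Define
$$r=g_3/g_1,\qquad q=g_3/g_1^3.$$
Since $r>-1$ and $r(s)\to-1$, the function $r$ is not constant.

Nor is $q$ constant. Otherwise it would equal its limit $-\phi(0)^{-2}$, and the identity $(s^2/g_1^2)'=-2sq$ would give
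$$E\exp\{-L^2/(2s^2)\}=(1+c/s^2)^{-1/2}$$
for some $c>0$. Then $L^2\sim c\chi^2_1$. Being symmetric, $L$ would be normal, contrary to assumption.

By analyticity, $r$ is not constant on $(0,B^{1/2})$. Choose rational $\sigma_0,\lambda>0$ such that $\sigma_0$ and $\lambda\sigma_0$ lie in this interval and
$$d:=r(\lambda\sigma_0)-r(\sigma_0)\ne0.$$
Fix $0<s_1<s_3<B^{1/2}$. Because $sg_1(s)$ is strictly increasing, there is a number $q_0$ for which
$$e(s)=\frac{q_0-q(s)}{sg_1(s)}$$
satisfies $e(s_1)=e(s_3)$. If $e$ were constant on $[s_1,s_3]$, it would be constant on $(0,\infty)$ and equal to its limit, zero. This would make $q$ constant. Hence $e(s_2)\ne e(s_1)$ for some $s_2\in(s_1,s_3)$.

*Step 2: two covariance matrices with the same pair moments.* Put $\xi=\rho\omega+(1-\rho^2)^{1/2}\zeta$ and
$$U_1=s\omega,\qquad U_2=\sigma\xi,\qquad U_3=\lambda\sigma\xi+\nu\omega.$$
Let $C_{jk}=E\{\bar\mu(U_j)\bar\mu(U_k)\}$ and $\boldsymbol C=(C_{12},C_{13},C_{23})$. This is a continuously differentiable function of $(s,\rho,\nu,\sigma)$ for $|\rho|<1$.

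At $(\rho,\nu,\sigma)=(0,0,\sigma_0)$, its value $\boldsymbol c_0$ does not depend on $s$ and has first two entries zero. Its Jacobian there with respect to $(\rho,\nu,\sigma)$ is lower triangular, with diagonal entries
$$g_1(s)g_1(\sigma_0),\qquad\frac{g_1(s)g_1(\lambda\sigma_0)}{\lambda\sigma_0},\qquad\frac{\partial}{\partial\sigma}E\{\bar\mu(\sigma\zeta)\bar\mu(\lambda\sigma\zeta)\}\Big|_{\sigma_0}.$$
All three are positive. We also have $\partial C_{23}/\partial\nu=0$ at this point.

By the implicit function theorem and compactness of $[s_1,s_3]$, there is a neighborhood $\mathcal W$ of $\boldsymbol c_0$ with the following property. For $s\in[s_1,s_3]$ and $\boldsymbol c\in\mathcal W$, the equation $\boldsymbol C=\boldsymbol c$ has a unique solution in a fixed neighborhood of $(0,0,\sigma_0)$. This solution is continuous in $(s,\boldsymbol c)$ and Lipschitz in $\boldsymbol c$. Write $\nu(s,\boldsymbol c)$ for its second coordinate. We take $\mathcal W$ small enough that all three $U_j$ have variance below $B$.

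For small $t$, consider the target
$$\boldsymbol c(t)=\boldsymbol c_0+\left(g_1(\sigma_0)t,\ \ g_1(\lambda\sigma_0)(t+q_0dt^3/6),\ \ 0\right).$$
Since $\bar\mu$ is odd, Mehler's expansion gives, for $a>0$,
$$E\{\bar\mu(s\omega)\bar\mu(a\xi)\}=\sum_{j\text{ odd}}\frac{g_j(s)g_j(a)}{j!}\rho^j=g_1(a)\left\{g_1(s)\rho+\frac{g_3(s)r(a)}6\rho^3\right\}+O(\rho^5).$$
Evaluate $\boldsymbol C$ at
$$\rho=\frac{t-q(s)r(\sigma_0)t^3/6}{g_1(s)},\qquad\nu=\frac{\lambda\sigma_0d\{q_0-q(s)\}}{6g_1(s)}t^3,\qquad\sigma=\sigma_0.$$
With $\nu$ replaced by zero, the expansion gives
$$C_{12}=g_1(\sigma_0)t+O(t^5),\qquad C_{13}=g_1(\lambda\sigma_0)\{t+q(s)dt^3/6\}+O(t^5),$$
and $C_{23}$ equals its value in $\boldsymbol c_0$. Restoring $\nu$ leaves $C_{12}$ unchanged. By the derivatives above, it adds $g_1(\lambda\sigma_0)\{q_0-q(s)\}dt^3/6+o(t^3)$ to $C_{13}$ and $o(t^3)$ to $C_{23}$. So $\boldsymbol C=\boldsymbol c(t)+o(t^3)$ at this point, and the Lipschitz property yields
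$$\frac{\nu\{s,\boldsymbol c(t)\}}s=\frac{\lambda\sigma_0d}6\,e(s)\,t^3+o(t^3).\tag{8}$$

Fix a sufficiently small $t>0$. By (8), some rational $\varepsilon\ne0$ strictly separates the value of $\nu\{s,\boldsymbol c(t)\}/s$ at $s_2$ from its values at both $s_1$ and $s_3$. The separation persists for all $\boldsymbol c$ in an open set $\mathcal W'\subset\mathcal W$ containing $\boldsymbol c(t)$. For each such $\boldsymbol c$, the equation $\nu(s,\boldsymbol c)/s=\varepsilon$ has a root in $(s_1,s_2)$ and another in $(s_2,s_3)$. At either root, $U_3=\varepsilon U_1+\lambda U_2$. Set
$$\boldsymbol Z_*=\begin{pmatrix}1&0\\0&1\\\varepsilon&\lambda\end{pmatrix}.$$
Any two rows are independent. The two roots give matrices $\operatorname{Cov}(U_1,U_2)$ in $\mathcal D$ with different first entries. Thus, when $\boldsymbol\eta=\boldsymbol 0$, every $\boldsymbol c\in\mathcal W'$ is the vector of pair moments of at least two members of $\mathcal D$.

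*Step 3: moving the ambiguity into the fixed effects.* A distribution on $\{0,1\}^3$ is determined by the seven moments $E\prod_{j\in A}(y_j-1/2)$, $A\ne\emptyset$. Denote the three first moments by $\boldsymbol\pi$. Given $\boldsymbol D\in\mathcal D$, the equation
$$E\bar\mu(\eta_j+\Sigma_{jj}^{1/2}\omega)=\pi_j\tag{9}$$
determines $\eta_j$ as an odd, strictly increasing function of $\pi_j\in(-1/2,1/2)$. Let $\boldsymbol\Gamma(\boldsymbol\pi,\boldsymbol D)$ be the resulting three pair moments and $\Theta(\boldsymbol\pi,\boldsymbol D)$ the triple moment. By symmetry, $\boldsymbol\Gamma$ is even in $\boldsymbol\pi$ and $\Theta$ is odd.

We use the Gaussian differentiation formula (Price, 1958). If a function and its first two derivatives are bounded and continuous, the derivative of its Gaussian expectation in a covariance direction $\boldsymbol\Delta$ is half the expected inner product of $\boldsymbol\Delta$ with its Hessian. It follows that $\boldsymbol\Gamma$ and $\Theta$ are continuous, that they are continuously differentiable for $\boldsymbol D$ in the interior of $\mathcal D$, and that $\boldsymbol\Gamma(\boldsymbol 0,\cdot)$ is Lipschitz on the convex body $\mathcal D\subset\mathbb R^3$.

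The image of $\partial\mathcal D$ under $\boldsymbol\Gamma(\boldsymbol 0,\cdot)$ is therefore a null set. So is the set of critical values, by Sard's theorem. Choose $\boldsymbol c\in\mathcal W'$ outside both. Then $\boldsymbol\Gamma(\boldsymbol 0,\boldsymbol D)=\boldsymbol c$ has a finite number $M\ge2$ of solutions in $\mathcal D$, all interior and with nonsingular Jacobian.

By the implicit function theorem and compactness, for small $\boldsymbol\pi$ the solutions of $\boldsymbol\Gamma(\boldsymbol\pi,\boldsymbol D)=\boldsymbol c$ in $\mathcal D$ form exactly $M$ disjoint continuous branches $\boldsymbol D_1(\boldsymbol\pi),\ldots,\boldsymbol D_M(\boldsymbol\pi)$. Local uniqueness makes each branch even. Hence
$$\boldsymbol\pi\mapsto\Theta\{\boldsymbol\pi,\boldsymbol D_1(\boldsymbol\pi)\}-\Theta\{\boldsymbol\pi,\boldsymbol D_2(\boldsymbol\pi)\}$$
is continuous and odd. It must vanish somewhere on each small circle about the origin in the plane $\pi_1+\pi_2+\pi_3=0$.

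At such a point, all seven moments agree on the first two branches. Let $Q$ be their common distribution. Then $2\le|\mathcal F|\le M$, and taking the circle small ensures $\|\boldsymbol\eta\|_\infty\le B$ on $\mathcal F$.

*Step 4: the vectors $\boldsymbol\eta$ are distinct.* The chosen $\boldsymbol\pi$ is nonzero and sums to zero, so it has two nonzero coordinates, say $j$ and $k$. Then $\eta_j,\eta_k\ne0$ on $\mathcal F$. For $\eta>0$,
$$E\bar\mu(\eta+v^{1/2}\omega)=\tfrac12E\{\mu(v^{1/2}\omega+\eta)-\mu(v^{1/2}\omega-\eta)\}.$$
This is strictly decreasing in $v$, because $\mu(x+\eta)-\mu(x-\eta)$ is strictly decreasing in $|x|$. For $\eta<0$ it is strictly increasing.

By (9), two members of $\mathcal F$ with the same $\boldsymbol\eta$ thus have the same $\Sigma_{jj}$ and $\Sigma_{kk}$. The $(j,k)$ pair moment is strictly increasing in $\Sigma_{jk}$, by Price's formula and $\mu'>0$. So they also have the same $\Sigma_{jk}$. Rows $j$ and $k$ of $\boldsymbol Z_*$ are independent, and therefore the two members have the same $\boldsymbol D$. □

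## B.4 Proof of Theorem 3

*Step 1: the source problem.* Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean circuit that has exactly one. Then NP = RP (Valiant and Vazirani, 1986).

The same holds for systems (5), by a standard encoding. Give each wire a variable, and require the output variable to equal one. Represent a NOT gate by $\chi+\chi'=1$. Represent an AND gate with inputs $\chi,\chi'$ and output $w_{11}$ by three new variables and the equations
$$w_{00}+w_{01}+w_{10}+w_{11}=1,\qquad w_{00}+w_{01}+\chi=1,\qquad w_{00}+w_{10}+\chi'=1.$$
These force $w_{ab}$ to be the indicator of $(\chi,\chi')=(a,b)$. The number of solutions is therefore preserved. Our families are indexed by the systems (5) with exactly one solution $\boldsymbol\chi$.

*Step 2: the models.* Setting (b) uses Section 5. Conditions (C1) and (C4) hold with $B=4$ and $\delta=2/5$. Condition (C2) holds with a constant $\kappa$ because the form $(\alpha+\beta_l)^2+(\alpha+3\beta_l)^2$ is positive definite.

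For setting (a), take $\boldsymbol Z_*$, $Q$ and $\mathcal F$ from Lemma 2. Choose a rational vector $\boldsymbol v$ with $\|\boldsymbol v\|_1\le1/2$ such that $\boldsymbol v^T\boldsymbol\eta$ is one-to-one on $\mathcal F$. Let $\alpha$ be its minimum value, let
$$V=\{\boldsymbol v^T\boldsymbol\eta-\alpha:(\boldsymbol\eta,\boldsymbol D)\in\mathcal F\},$$
and let $t_*$ be the least positive element of $V$. Then $|\alpha|\le B$ and $t_*\le B$.

For each variable $l$, create a block of four observations. The block has its own fixed effects $(\boldsymbol\eta_l,\beta_l)\in\mathbb R^4$ and its own two random effects, with design matrices
$$\begin{pmatrix}\boldsymbol I_3&\boldsymbol 0\\\boldsymbol v^T&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\boldsymbol Z_*\\\boldsymbol 0^T\end{pmatrix}.$$
For each $A\in\mathcal A$, add an observation with linear predictor $\sum_{l\in A}\beta_l$ and $\boldsymbol z=\boldsymbol 0$. Every cluster has this design, so $m=4k+|\mathcal A|$ and $p_r=2k$.

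Both block matrices have full column rank, which gives (C2) with a constant $\kappa$. The null space of $\boldsymbol Z_*^T$ is spanned by $(\varepsilon,\lambda,-1)^T$, and rows with $\boldsymbol z=\boldsymbol 0$ have leverage zero. This gives (C3) with a constant $\gamma$.

The true parameter has $\beta_l=t_*\chi_l$ and block diagonal $\boldsymbol D_0$. Block $l$ uses the member of $\mathcal F$ with $\boldsymbol v^T\boldsymbol\eta-\alpha=t_*\chi_l$. Condition (C1) holds, and so does (C4), since the parameter entries come from a fixed finite set.

Under this parameter, the first three responses of each block have distribution $Q$, and the fourth has success probability $\mu(\alpha)$. Each equation row has success probability $\mu(t_*)$. All these components are independent. In particular, their joint distribution can be written down without knowing $\boldsymbol\chi$.

*Step 3: proof of (ii).* Suppose an algorithm as in (ii) exists, using a number $n$ of clusters polynomial in $m$. Given a system (5), we construct the design, which involves only fixed rational constants.

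The distribution of the data is a product of at most $nm$ factors and is described by at most nine fixed probabilities. We need not compute these. Instead, we try all valid values on a dyadic grid whose mesh is a sufficiently small constant multiple of $1/(nm)$. There are polynomially many choices, and one of them gives a distribution within total variation distance $1/6$ of the true one.

For each choice, simulate the data and run the algorithm within its time bound. Set $\chi_l=1$ exactly when $\beta_l$ is selected, and check (5). This finds the solution with probability at least $2/3-1/6=1/2$, so NP = RP. In setting (b), the solution can equally be read from the selected random effects.

*Step 4: proof of (i).* Consider the means of all products of at most three distinct responses, separately for each cluster type. Let $\check{\boldsymbol\psi}$ minimize over $\Omega$ the largest difference between their model and sample values. Fix $\epsilon>0$. By Hoeffding's inequality, $O(\epsilon^{-2}\log m)$ clusters ensure that, with probability at least $2/3$, all these moments under $\check{\boldsymbol\psi}$ are within $2\epsilon$ of their true values. We work on this event. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform over blocks and systems.

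In setting (a), $\check{\boldsymbol\eta}_l$ and the $l$th diagonal block of $\check{\boldsymbol D}$ lie in the fixed compact set $[-B,B]^3\times\mathcal D$. By continuity, they are within $o(1)$ of a member of $\mathcal F$. The fourth row then places $\check\beta_l$ within $o(1)$ of the corresponding element $a_l\in V$. The equation rows give $\sum_{l\in A}a_l=t_*+o(1)$.

Sums of at most four elements of $V$ form a finite set. For a small constant $\epsilon$, the last equalities are therefore exact. Every element of $V$ is either zero or at least $t_*$, so each equation contains one $a_l$ equal to $t_*$ and the others are zero. Every variable occurs in some equation, because the solution is unique. Hence $a_l=t_*\chi_l$ for all $l$, and each block is within $o(1)$ of its true value. For small enough $\epsilon$, thresholding at $\delta/2$ recovers both sets of effects.

In setting (b), the same argument applies to the equations solved in Section 5. By the definition of $\Omega$, the unknowns for each row, together with those of the baseline row, lie in a fixed compact set. Each pair $(\check\beta_l,\check D_{ll})$ is therefore within $o(1)$ of $(0,0)$ or $(2/5,24/25)$. Also $\check\alpha=1+o(1)$, and the remaining variances are $o(1)$. The equation rows force the rounded values to solve (5), and thresholding again recovers both sets. □
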